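# GUARANTEED LABEL BUDGETS FOR CERTIFIED MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified stopping ends annotation once no assignment of the unread labels can change the selected model. Annotation budgets, however, are often committed before any label is seen. We ask how small a budget can be if it must suffice for every labeling, and give two tight answers. First, with $M$ candidates and a tolerance of $\epsilon$ correct items, the largest saving that can be guaranteed over reading all informative items is $\Theta(M^{3/2}+M\epsilon)$. The upper bound holds for every categorical prediction matrix, whatever the pool size. Second, if every labeling has a hindsight certificate of at most $C$ labels, an online policy needs only $O(C^{3/2}\sqrt{\log M})$ labels. This improves the general quadratic relation between query and certificate complexity whenever $\log M=o(C)$. It is optimal for $C^4\le M\le 2^C$, even among randomized policies that may err. Both exponents come from vector balancing. The first result rests on a new statement about signed sums: there is always a set of well-balanced signings whose Hamming neighborhood is larger only by a factor independent of the number of vectors.

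## 1 INTRODUCTION

When candidate predictions are cached on a common pool, each gold label scores all candidates at once. Anonymous (2026) characterizes when the acquired labels settle the winner and gives two acquisition rules that reach this point early. On language-model panels, these rules use about 1.6 to 1.7 times a lower bound computed from the complete labels. Kuboyama (2026) develops related certificates for selective prediction, including a test that rules out insufficient budgets before labeling.

Neither work determines which budgets are sufficient. Hindsight certificates are available only after annotation, and a budget that passes Kuboyama's test may still run out. An evaluator who must promise a certified answer needs the smallest budget that suffices for every labeling. We call it the *guaranteed budget*.

There are two natural reference points. One is the number of informative items, since reading all of them always works. The other is the size of the largest hindsight certificate, which every policy must pay on some labeling. How far can the guaranteed budget lie from each?

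Both answers depend on how nearly the labels can equalize the scores. If exact ties were always available, little could be left unread. Labels are indivisible, however, and a prediction matrix can force score gaps of order $\sqrt M$ under every labeling. Such gaps excuse order $\sqrt M$ labels per rival. We show that no policy can guarantee more.

Our contributions are:

- We prove that the largest guaranteed saving is $\Theta(M^{3/2}+M\epsilon)$, for arbitrary label alphabets and arbitrarily large pools (Section 4).
- We prove that the guaranteed budget is $O(C\min\{\sqrt M,\sqrt{C\log M}\})$, where $C$ is the largest hindsight certificate size (Section 5.1).
- We construct pools that require $\Omega(C^{3/2}\sqrt{\log M})$ labels, and extend the bounds to deployment cost maps (Sections 5.2 and 5.3).

## 2 RELATED WORK

**Certificates for model selection.** We use the categorical setting and adverse completions of Anonymous (2026). The closest budget results are those of Kuboyama (2026). That paper's prelabel bound applies to every labeling, but for binary accuracy on $N$ informative items it never exceeds $N/2+1$. It also shows that exact policies read a $1-o(1)$ fraction of the labels when a fixed number of candidates share predictions and have independent random confidence ranks, under independent errors. Our lower bound concerns accuracy, covers every prediction matrix, and gives the optimal order of the additive term.

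**Query and certificate complexity.** A total function with certificate complexity $C$ has a decision tree of depth $O(C^2)$, and an OR of disjoint ANDs attains this order (see Buhrman & de Wolf, 2002). Work on explorable uncertainty compares queries with certificates on individual inputs or in expectation (Erlebach et al., 2016; Megow & Schlöter, 2023). Sui & Tang (2026) exhibit an unbounded gap on individual inputs for certified top-$k$ selection. We compare worst cases. We borrow the witness-set method of Erlebach et al. for the last phase of our policy, and the OR of ANDs for our lower bound.

**Vector balancing.** Any family of vectors in $[-1,1]^M$ has a signed sum of maximum norm $O(\sqrt M)$ (Spencer, 1985). Ambrus & Bozzai (2024) give the version with several choices per index that we use. Reverse Littlewood–Offord inequalities bound from below the probability that a random signed sum is small (Beck, 1983; He et al., 2024). That probability decays with the number of vectors, so we instead compare a set of balanced signings with its neighborhood. Our proof combines the theorem of Hobby & Rice (1965), bitwise rounding (Lovász et al., 1986) and maximum-volume bases (Awerbuch & Kleinberg, 2008).

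## 3 PROBLEM SETTING AND BALANCED LABELINGS

This section defines the guaranteed budget and relates unread labels to final score gaps. Sections 4 and 5 apply this relation to labelings whose gaps are all small.

### 3.1 Certificates and Budgets

There are $M\ge2$ candidates and $N\ge1$ items. Candidate $a$ predicts $p_{ia}$ on item $i$, from a finite alphabet $\mathcal Y$. We call $P=(p_{ia})$ a *pool*. Under a labeling $y\in\mathcal Y^N$, the score of $a$ is $S_a(y)=\sum_i\mathbb I[p_{ia}=y_i]$. The *winner* has the highest score, with ties going to the smallest index.

Write $\Delta_{ab}=\{i:p_{ia}\ne p_{ib}\}$. Items on which all candidates agree affect no score difference. We delete them, so $N$ counts informative items.

**Definition 1 (Guaranteed budget).** A set $Q$ of items is a *certificate* for $y$ if all labelings that agree with $y$ on $Q$ have the same winner. Let $C(P,y)$ be the least certificate size and $C(P)=\max_yC(P,y)$. The *guaranteed budget* $B(P)$ is the least number of queries within which some deterministic adaptive policy obtains a certificate on every labeling.

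Thus $C(P)\le B(P)\le N$.

We also allow a tolerance $\epsilon\ge0$, measured in correct items. A set $Q$ *$\epsilon$-certifies* $a$ at $y$ if $S_a(z)\ge S_b(z)-\epsilon$ for all $b$ and all $z$ that agree with $y$ on $Q$. A policy is *$\epsilon$-safe* if, on every labeling, it returns a candidate that its queries $\epsilon$-certify. Let $B_\epsilon(P)$ be the corresponding budget. Since a $0$-safe policy may resolve ties freely, $B_\epsilon(P)\le B_0(P)\le B(P)$.

### 3.2 Score Gaps and Unread Labels

The *spread* of a labeling is $\operatorname{sp}(y)=\max_aS_a(y)-\min_aS_a(y)$.

**Lemma 2 (Gaps pay for unread labels).** *If $Q$ $\epsilon$-certifies $a$ at $y$, then for every $b$,*
$$\big|\{i\notin Q: p_{ib}\notin\{p_{ia},y_i\}\}\big|\le \operatorname{sp}(y)+\epsilon. \tag{1}$$

Call an unread item *charged* if it belongs to the set in (1) for some $b$. At most $M(\operatorname{sp}(y)+\epsilon)$ items are charged. An unread item is always charged if $a$ predicts it correctly, or if it has at least three distinct predictions.

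Throughout, $\kappa=44$ is the balancing constant from Appendix A. Define
$$\delta(P)=\min\Big\{3\kappa\sqrt M,\ \sqrt{4C(P)\ln(2M^2)}\Big\}. \tag{2}$$

**Lemma 3 (Two balanced labelings).** *Every pool has labelings $z,z'$ that differ on every item and both have spread at most $\delta(P)$.*

Appendix B proves both lemmas.

## 4 THE LARGEST GUARANTEED SAVING

We first compare the guaranteed budget with the pool size. We state the tight bound and then give the counting statement behind it.

### 4.1 A Bound Independent of the Pool Size

**Theorem 4 (Guaranteed saving).** *Let $\Lambda=M^{3/2}+M\epsilon$. There is an absolute constant $K$ such that:*

*(a) For every pool, there is a distribution on labelings under which every $\epsilon$-safe policy, deterministic or randomized, leaves at most $K\Lambda$ items unread with probability at least $1-e^{-\Lambda}$. In particular,*
$$B_\epsilon(P)\ge N-K\Lambda .$$

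*(b) For every $M\ge256$ and $N\ge\Lambda$, some binary pool with $N$ informative items and at most $M$ candidates has $B_\epsilon(P)\le N-\Lambda/64$. When $\epsilon=0$, the same bound holds for $B(P)$.*

For exact selection, a constant fraction of the informative labels can therefore be saved with certainty only if $N=O(M^{3/2})$.

Part (b) uses the rows of a Hadamard matrix and their negations as predictions. Under every labeling, half of these candidates trail the leader by at least order $\sqrt M$. Items that concern only one trailing candidate can then be skipped.

### 4.2 Balanced Sets With Small Neighborhoods

A single balanced labeling cannot prove part (a). A policy tailored to that labeling could skip the binary items on which the winner is wrong. Independent fair labels prevent such tailoring, but they can create gaps of order $\sqrt N$. We need labels that are both balanced and hard to predict.

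For vectors $u_1,\dots,u_n$ and signs $\sigma\in\{\pm1\}^n$, write $X(\sigma)=\sum_i\sigma_iu_i$. For $G\subseteq\{\pm1\}^n$, let $G^{+k}$ contain all signings within Hamming distance $k$ of $G$.

**Proposition 5 (Bounded expansion).** *There is an absolute constant $c$ with the following property. For all $u_1,\dots,u_n\in\{\pm1\}^M$ and all integers $k\ge M\ge2$, some nonempty $G\subseteq\{\pm1\}^n$ satisfies*
$$\|X(\sigma)\|_\infty\le3\kappa\sqrt M\quad(\sigma\in G),\qquad |G^{+k}|\le e^{cM\ln^2k}\,|G|. \tag{3}$$

Suppose that a policy leaves $k$ binary labels unread, with $k$ a large multiple of $\Lambda$. By Lemma 2, at most an $e^{-k/8}$ fraction of their completions can be balanced. If this happened on much of $G$, the completions would form a neighborhood too large for (3). Appendices C and D give the proofs.

On large pools, hindsight therefore has limited value in the worst case.

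**Corollary 6 (Large pools).** *Every pool satisfies $B(P)\le N\le2C(P)+9\kappa M^{3/2}$.*

The factor two is necessary. Selecting between two complementary binary candidates on an odd number of items is the majority function, with $B=N$ and $C=(N+1)/2$.

## 5 BUDGETS VERSUS HINDSIGHT CERTIFICATES

Corollary 6 leaves room for a large gap when candidates are numerous. We bound this gap with a two-phase policy, construct matching pools, and then turn to cost maps.

### 5.1 A Preset Batch Followed by Short Rounds

The first phase reads certificates for the two hypothetical labelings in Lemma 3. These need not resemble the true labels. They are useful because certifying a near tie leaves few disagreements unread.

**Lemma 7 (Preset batch).** *There is a set $Q_0$ of at most $4C(P)$ items, depending only on $P$, such that $|\Delta_{ab}\setminus Q_0|\le4\delta(P)$ for all $a,b$.*

Reading $Q_0$ and returning the observed leader is thus a nonadaptive $4\delta(P)$-safe policy. To reach the exact winner, the second phase repeatedly reads the remaining disagreements of one pair. The pair is chosen so that these items meet every certificate of the true labeling.

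**Theorem 8 (Budget from certificates).** *Some deterministic policy obtains a certificate within $4C(P)+4\delta(P)C(P,y)$ queries on every labeling $y$. Hence, with $C=C(P)$,*
$$B(P)=O\Big(\min\big\{C\sqrt M,\ C^{3/2}\sqrt{\log M}\big\}\Big). \tag{4}$$

### 5.2 Matching Pools

**Theorem 9 (Tightness).** *For every sufficiently large integer $\Gamma$ and every $M$ with $\Gamma^4\le M\le2^\Gamma$, there is a binary pool with at most $M$ candidates, with $C(P)\le\Gamma$, and with*
$$B(P)=\Omega\big(\Gamma^{3/2}\sqrt{\log M}\big).$$
*The same lower bound holds for the worst-case expected cost of any randomized policy that returns a highest-scoring candidate with probability at least $2/3$ on every labeling.*

In this range, Theorems 8 and 9 determine the largest possible budget up to a constant factor. The exponent is $3/2$ for polynomially many candidates. The quadratic order of general functions requires exponentially many.

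The construction gives each of many challengers a private block of items. A covering code supplies further candidates that always hold a large lead over all but one challenger. Each trailing challenger must be correct on its entire block to win. Hindsight refutes it with one error, whereas an online policy must search for that error. Appendix E contains the proofs.

### 5.3 Deployment Cost Maps

A cost map asks for a choice in each of several nested candidate sets (Anonymous, 2026). Discard candidates that no cap admits, so that the largest set contains all $M$ candidates. Define certificates and budgets by requiring a certified choice in every set.

**Corollary 10 (Cost maps).** *Theorem 4(a) and Theorem 8 hold for every cost map, with the same constants.*

The number of caps does not enter either bound. The matching constructions are cost maps with a single cap.

## 6 CONCLUSION

We asked what budget guarantees a certified model choice. Relative to reading every informative label, the largest guaranteed saving is of order $M^{3/2}+M\epsilon$. Larger observed savings necessarily depend on the realized labels. Relative to hindsight, sharing labels among candidates limits the budget to order $C^{3/2}\sqrt{\log M}$, and this order is attained.

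**Limitations.** The results assume unit item weights. The worst case ranges over all labelings, including ties, and we do not treat a promise that the winner is unique. The constants are too large to give useful numbers on the panels of Anonymous (2026), and we report no experiments. Theorem 8 bounds labels, not running time. We do not determine the largest ratio $B/C$ as a function of $M$ alone.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently reviewed or machine-checked.

## A RESULTS USED WITHOUT PROOF

Besides Hoeffding's inequality, we use three known results.

**Fact A (Colorful balancing).** *If $V_1,\dots,V_n\subseteq[-1,1]^d$ are finite and $w\in\sum_i\operatorname{conv}V_i$, there are $v_i\in V_i$ with $\|\sum_iv_i-w\|_\infty\le\kappa\sqrt d$.*

Theorem 1.5 of Ambrus & Bozzai (2024) is the case $w=0$, with constant $22$. In general, write $w=\sum_iw_i$ with $w_i\in\operatorname{conv}V_i$ and apply that theorem to the sets $(V_i-w_i)/2$.

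**Fact B (Hobby & Rice, 1965).** *For integrable real functions $f_1,\dots,f_M$ on an interval, there is a $\{\pm1\}$-valued step function $h$ with at most $M$ sign changes such that $\int hf_a=0$ for all $a$.*

**Fact C (Matoušek & Vondrák, 2008, Proposition 7.3.2).** *For even $\ell$ and integer $0\le t\le\ell/8$,*
$$\Pr[\operatorname{Bin}(\ell,1/2)\ge\ell/2+t]\ge\tfrac1{15}e^{-16t^2/\ell}.$$

## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 2

Change $y_i$ to $p_{ib}$ on every item in the set in (1). Each such item contributed at least $0$ to $S_a-S_b$ and now contributes $-1$. The new labeling agrees with $y$ on $Q$, so the resulting difference is at least $-\epsilon$. The number of changes is therefore at most $S_a(y)-S_b(y)+\epsilon$. ∎

### B.2 Proof of Lemma 3

We attain each term of (2) separately.

For a label $v$, let $e_{iv}\in\{0,1\}^M$ indicate the candidates that predict $v$ on item $i$. The set $V_i=\{(e_{iv},e_{iv'}):v\ne v'\}\subseteq[-1,1]^{2M}$ has the constant vector $1/|\mathcal Y|$ in its convex hull. Fact A gives two everywhere different labelings in which all scores lie within $\kappa\sqrt{2M}$ of $N/|\mathcal Y|$. Their spreads are at most $2\kappa\sqrt{2M}\le3\kappa\sqrt M$.

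For the second term, we first show that
$$|\Delta_{ab}|\le2C(P). \tag{5}$$
Label every item as $a$ predicts, and take a smallest certificate $Q$. The winner has the same predictions as $a$. Changing the unread labels to the predictions of $b$ gives the winner a margin of $2|Q\cap\Delta_{ab}|-|\Delta_{ab}|$ over $b$. This margin must be nonnegative, which proves (5).

Now draw each $(z_i,z_i')$ independently and uniformly from the ordered pairs of distinct labels. Under either labeling, $S_a-S_b$ is a sum of at most $2C(P)$ independent, mean-zero terms in $[-1,1]$. By Hoeffding's inequality, it exceeds $\sqrt{4C(P)\ln(2M^2)}$ with probability at most $1/(2M^2)$. There are $2M(M-1)$ such events, so some draw avoids all of them. ∎

## C PROOF OF BOUNDED EXPANSION

Unless stated otherwise, probabilities in this appendix refer to uniform signs. We first bound the probability of approaching zero, and then that of approaching a given target. Both bounds depend on the number of vectors. The final argument removes this dependence.

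### C.1 Approaching Zero

**Lemma 11.** *Let $u_1,\dots,u_n\in[-1,1]^M$ with $n\ge1$, and let $Z=\operatorname{conv}\{\pm u_i\}$. With probability at least $n^{-2M}$, both $\|X\|_\infty\le\kappa\sqrt M$ and $X\in2MZ$.*

*Proof.* Let $A$ be the set of signings with both properties. It is closed under negation.

Fix any $\sigma$. Apply Fact B on $[0,n]$ to the functions $f_a$ equal to $\sigma_iu_{ia}$ on $(i-1,i]$, and put $\alpha_i=\int_{i-1}^ih$. Then $\sum_i\alpha_i\sigma_iu_i=0$, and $\alpha_i\in\{\pm1\}$ for all but at most $M$ indices. Apply Fact A to the sets $\{\pm\sigma_iu_i\}$ at the exceptional indices. This gives $\beta\in\{\pm1\}^n$, equal to $\alpha$ elsewhere, such that
$$\sum_i\beta_i\sigma_iu_i=\sum_i(\beta_i-\alpha_i)\sigma_iu_i$$
has maximum norm at most $\kappa\sqrt M$. This sum lies in $2MZ$ because $\|\beta-\alpha\|_1\le2M$. Hence the coordinatewise product $\beta\sigma$ lies in $A$.

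If $\beta_i\ne\beta_{i+1}$, then $h$ changes sign in $(i-1,i+1)$. Each point lies in at most two of these intervals, so $\beta$ has at most $2M$ sign changes. Negating $\beta$ if necessary, assume $\beta_1=1$. There are at most $n^{2M}$ such sequences, and the corresponding sets $\beta A$ cover the cube. Thus $2^n\le n^{2M}|A|$. ∎

### C.2 Approaching a Target

**Lemma 12.** *For the same vectors and every $x\in[-1,1]^n$,*
$$\Pr\Big[\big\|X-\textstyle\sum_ix_iu_i\big\|_\infty\le3\kappa\sqrt M\Big]\ge e^{-\|x\|_2^2}\,n^{-4M(\lceil\log_2n\rceil+1)}.$$

*Proof.* Let $\mathcal E$ be the event in question and $b=\lceil\log_2n\rceil$. Round each $x_i$ toward zero to a multiple $x_i'$ of $2^{-b}$. This moves $\sum_ix_iu_i$ by at most $1$ in maximum norm.

Next round $x'$ at random, in stages $j=b,b-1,\dots,0$. At a stage $j\ge1$, each coordinate that is an odd multiple of $2^{-j}$ moves by $\pm2^{-j}$ with an independent fair sign. At stage $0$, each zero coordinate moves by an independent fair $\pm1$. The result lies in $\{\pm1\}^n$. Its coordinates are independent with means $x_i'$. Call its law $\mu$.

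Condition on the earlier stages and apply Lemma 11 to the coordinates that move at stage $j$. With probability at least $n^{-2M}$, this stage changes the vector sum by at most $2^{-j}\kappa\sqrt M$. If all stages do so, the total error is at most $1+2\kappa\sqrt M\le3\kappa\sqrt M$. Hence $\mu(\mathcal E)\ge n^{-2M(b+1)}$.

The density of $\mu$ relative to the uniform law is $\prod_i(1+x_i'\sigma_i)$. Its second moment is $\prod_i(1+x_i'^2)\le e^{\|x\|_2^2}$. Cauchy–Schwarz gives $\mu(\mathcal E)^2\le e^{\|x\|_2^2}\Pr[\mathcal E]$. ∎

### C.3 Proof of Proposition 5

We partition the indices into a paired part $E$, a reserve $J$ and a remainder $R$. Write $X_E,X_J,X_R$ for their signed sums, which are independent.

**Paired part.** Pair indices that carry equal vectors for as long as possible, and let $E$ contain the paired indices. At most $2^M$ indices remain. The sum $X_E$ has the law of $Y-Y'$ for independent, identically distributed $Y,Y'\in\mathbb Z^M$. Cauchy–Schwarz gives $\Pr[X_E=v]\le\Pr[X_E=0]$ for every $v$. Therefore
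$$\Pr[\|X_E\|_\infty\le2k]\le(4k+1)^M\Pr[X_E=0]. \tag{6}$$

**Reserve.** Put $\rho=2kM$ and $L=\rho^2$. From the unpaired indices, successively remove sets $J_1,\dots,J_L$. Each $J_l$ indexes a basis for the span of the vectors still present, chosen among those vectors to have maximum volume. It is empty if no vectors remain. Let $J=\bigcup_lJ_l$, and let $R$ contain the indices left over. Then $|J|\le LM\le4k^5$.

Let $Z=\operatorname{conv}(\{0\}\cup\{\pm u_i:i\in R\})$. By Cramer's rule and maximality, each $u_i$ with $i\in R$ has coefficients in $[-1,1]$ in every basis $J_l$. Each $w\in\rho Z$ therefore has coefficients in $[-\rho,\rho]$ in every such basis. Averaging the $L$ representations gives
$$w=\sum_{i\in J}x_iu_i,\qquad |x_i|\le\rho/L=1/\rho,\qquad\|x\|_2^2\le LM/\rho^2=M.$$
Apply Lemma 12 to $J$ with coefficients $-x$. Since $|J|\le4k^5$, there is an absolute constant $c_1$ such that
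$$\Pr\big[\|X_J+w\|_\infty\le3\kappa\sqrt M\big]\ge e^{-c_1M\ln^2k}\qquad\text{for all }w\in\rho Z. \tag{7}$$
If $J$ is empty, so is $R$, and (7) is trivial.

**Remainder.** Let $f(r)=\Pr[X_R\in rZ]$, a nondecreasing function. Since $|R|\le2^M$ and $k\ge M$, Lemma 11 gives $f(2k)\ge2^{-2M^2}$. This also holds if $R$ is empty. The $M$ ratios $f(2k(j+1))/f(2kj)$, for $j=1,\dots,M$, have product at most $2^{2M^2}$. Hence some $r\le\rho$ satisfies
$$f(r)>0,\qquad f(r+2k)\le4^Mf(r). \tag{8}$$

**The balanced set.** Define
$$G=\{\sigma:\ X_E=0,\ \ X_R\in rZ,\ \ \|X_J+X_R\|_\infty\le3\kappa\sqrt M\}.$$
Its members satisfy the first condition in (3). By independence and (7),
$$\Pr[G]\ge\Pr[X_E=0]\,f(r)\,e^{-c_1M\ln^2k}>0.$$
Changing at most $k$ signs in a member of $G$ leaves $\|X_E\|_\infty\le2k$ and $X_R\in(r+2k)Z$. By independence, (6) and (8),
$$\Pr[G^{+k}]\le(4k+1)^M4^M\Pr[X_E=0]\,f(r).$$
Dividing these two bounds proves (3). ∎

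## D PROOFS OF THE SAVING BOUNDS

Let $I_2$ contain the items with exactly two distinct predictions, and let $I_3$ contain those with at least three. By Lemma 3, we can fix labels on $I_3$ whose contribution to the scores has spread at most $3\kappa\sqrt M$.

On each $i\in I_2$, encode the two predicted values as $\pm1$. Let $u_i\in\{\pm1\}^M$ list the predictions, and restrict the label to these two values, encoded by $\sigma_i$. Candidate $a$ then scores $(|I_2|+X_a(\sigma))/2$ on $I_2$. The full labeling has spread at most $\|X(\sigma)\|_\infty+3\kappa\sqrt M$.

### D.1 Proof of Theorem 4(a)

Let $k=\lceil K_0\Lambda\rceil$ for a large absolute constant $K_0\ge24\kappa$. Take $G$ from Proposition 5 and draw $\sigma$ uniformly from $G$. Every resulting labeling has spread at most $6\kappa\sqrt M$. By Lemma 2, an $\epsilon$-safe policy leaves at most
$$M(6\kappa\sqrt M+\epsilon)\le k/4$$
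charged items. In particular, at most $k/4$ items of $I_3$ are unread.

It suffices to treat deterministic policies, because we may condition on the random seed. The final transcripts of a deterministic policy partition $\{\pm1\}^{I_2}$ into subcubes. Each subcube has one output, and its free coordinates are the unread items of $I_2$. Split each subcube of dimension at least $k$ into subcubes of dimension exactly $k$. Call these *cells*.

Consider a cell with output $a$. At any of its points in $G$, at most $k/4$ free coordinates agree with the predictions of $a$, since all such coordinates are charged. By Hoeffding's inequality, $G$ occupies at most an $e^{-k/8}$ fraction of the cell.

The cells are disjoint, and each cell that meets $G$ lies inside $G^{+k}$. Thus
$$\Pr_{\sigma\in G}[\text{at least $k$ items of $I_2$ are unread}]\le e^{-k/8}\frac{|G^{+k}|}{|G|}\le e^{-k/8+cM\ln^2k}.$$
We have $M\le k^{2/3}$ and $k\ge K_0$, so $cM\ln^2k\le k/16$ when $K_0$ is large enough. The probability is then at most $e^{-k/16}\le e^{-\Lambda}$. Outside this event, fewer than $5k/4$ items are unread. ∎

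### D.2 Proof of Theorem 4(b)

Let $m$ be the largest power of two with $2m+1\le M$. Then $m\ge M/4\ge64$. Put $\theta=\sqrt m/4+\epsilon/2\ge2$ and $s=\lceil\theta\rceil-1$, so that $\theta/2\le s<\theta$.

Use labels $\pm1$, and let $h_1,\dots,h_m$ be the rows of a Hadamard matrix. On $m$ *common items*, $2m$ candidates predict the vectors $\pm h_j$. Each of these candidates also has a private block of $s$ items, on which it alone predicts $+1$. This uses $m+2ms<\Lambda\le N$ items. Fill the pool with items on which one extra candidate alone predicts $+1$, and let that candidate predict $h_1$ on the common items. All items are informative.

Subtract from every score the number of negative labels outside the common items. A candidate's reduced score is its score on the common items plus the sum of the labels on its own items.

The policy reads the common labels $x$ and all filler labels. From each pair $\pm h_j$, it selects a member with nonnegative inner product with $x$ and reads that member's block. It now knows the reduced scores of the selected candidates and the extra candidate. It returns the winner among them.

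Since $\sum_j\langle h_j,x\rangle^2=m^2$, some selected candidate scores at least $(m+\sqrt m)/2$ on the common items. The output therefore has reduced score at least $(m+\sqrt m)/2-s$. Under every completion, an unselected candidate has reduced score at most $m/2+s$. Its advantage is at most $2s-\sqrt m/2<\epsilon$. The policy is thus $\epsilon$-safe, and it determines the winner when $\epsilon=0$. The number of unread items is
$$ms\ge\frac M4\Big(\frac{\sqrt M}{16}+\frac\epsilon4\Big)\ge\frac\Lambda{64}.\qquad∎$$

### D.3 Proof of Corollary 6

Return to the labeling defined at the start of this appendix. By Fact A, choose $\sigma$ with $\|X(\sigma)\|_\infty\le\kappa\sqrt M$. The spread is at most $4\kappa\sqrt M$, and the winner is correct on at least $(|I_2|-\kappa\sqrt M)/2$ items of $I_2$. Each of these items, and each item of $I_3$, is either read or charged. Lemma 2 gives
$$C(P)\ge N/2-\kappa\sqrt M/2-4\kappa M^{3/2}.\qquad∎$$

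## E PROOFS OF THE CERTIFICATE COMPARISONS

### E.1 Proof of Lemma 7

Take $z,z'$ from Lemma 3. Let $a,a'$ be their winners and $Q,Q'$ their smallest certificates. Put $Q_0=Q\cup Q'\cup\Delta_{aa'}$. By (5), $|Q_0|\le4C(P)$.

Fix $b$ and $i\in\Delta_{ab}\setminus Q_0$. Then $p_{ib}\ne p_{ia}=p_{ia'}$. Since $z_i\ne z_i'$, the prediction $p_{ib}$ differs from at least one of these labels. Item $i$ is therefore counted in (1) for $(Q,a,z)$ or for $(Q',a',z')$. Lemma 2 with $\epsilon=0$ gives $|\Delta_{ab}\setminus Q_0|\le2\delta(P)$. For any two candidates $b,b'$, the inclusion $\Delta_{bb'}\subseteq\Delta_{ab}\cup\Delta_{ab'}$ finishes the proof. ∎

### E.2 Proofs of Theorem 8 and Corollary 10

Write $\widetilde S_a=S_a-a/M$. The winner is the unique maximizer of $\widetilde S$.

The policy first reads $Q_0$. While the winner is undetermined, it performs the following round.

1. Choose a candidate $a$ that wins under some completion of the observed labels.
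2. For each candidate $e$, let $V_e$ be the maximum of $\widetilde S_e-\widetilde S_a$ over completions. Choose $b$ to maximize $V_b$.
3. Read the set $W$ of unread items in $\Delta_{ab}$.

The values $V_e$ have distinct fractional parts, so $b$ is unique. Another candidate can still win, so $V_b>0=V_a$ and $b\ne a$.

Consider completions of the labels observed before the round. If a completion follows $b$ on $W$, then
$$\widetilde S_b-\widetilde S_a=V_b>V_e\ge\widetilde S_e-\widetilde S_a\qquad(e\ne b),$$
so $b$ wins. If it follows $a$ on $W$, then it maximizes $\widetilde S_a-\widetilde S_b$. This maximum is positive because $a$ can win, so $b$ does not win.

Changing the true labeling $y$ only on $W$ can thus produce two different winners. Every certificate for $y$ must meet $W$. The sets $W$ from different rounds are disjoint, so there are at most $C(P,y)$ rounds. By Lemma 7, each reads at most $4\delta(P)$ labels. This proves Theorem 8.

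For a cost map, every certificate also certifies the choice among all candidates. Theorem 4(a) and Lemma 7 therefore apply. Run each round within any candidate set whose winner is undetermined. Its set $W$ meets every certificate for the map, so the same count proves Corollary 10. ∎

### E.3 Proof of Theorem 9

Let $n$ be the largest power of two with $n\le\Gamma/3$. Put $\ell=n/2$ and $F=\lfloor M/n^2\rfloor$. We use labels $\pm1$.

**A covering code.** Define
$$t=\Big\lfloor\min\Big\{\frac\ell8,\ \frac14\sqrt{\ell\ln\frac F{15\ell}}\Big\}\Big\rfloor .$$
We have $F/(15\ell)\ge M/(15n^3)\ge M^{1/4}$, as well as $\ell>\Gamma/12$ and $\ln M\le\Gamma$. Hence $t=\Omega(\sqrt{\Gamma\log M})$.

By Fact C, a uniform word in $\{\pm1\}^\ell$ lies within distance $\ell/2-t$ of a fixed word with probability at least $\ell/F$. So $F$ independent words leave some word uncovered with probability at most $2^\ell e^{-\ell}<1$.

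Fix a code of at most $F$ words that covers the cube at this distance. Write its exact covering radius as $\ell/2-s$. Then $s$ is an integer with $t\le s\le n/4$. Some word has distance exactly $\ell/2-s$ from the code. By flipping coordinates of the code, we can make any prescribed word have this distance.

**The pool.** Let $h_0,\dots,h_{n-1}$ be the rows of a Hadamard matrix. There are $n$ common items. On them, *challenger* $j\in\{1,\dots,n-1\}$ predicts $h_j$.

Two challengers $j,j'$ differ on a set $D$ of exactly $\ell$ common items. For each pair, place a copy of the code on $D$ so that the restriction of $h_0$ has distance exactly $\ell/2-s$ from it. For each codeword, add a *default* candidate. It predicts the codeword on $D$ and the shared prediction of $j,j'$ on the other common items.

Finally, give each challenger a private block of $s+1$ items on which it alone predicts $+1$. There are at most $n+n^2F/2\le M$ candidates. Deleting any uninformative items changes none of the score differences below.

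Let $A_j$ be the score of challenger $j$ on the common items, and let $A^*$ be the best default score there. Challengers $j,j'$ score $\ell/2$ on average on $D$. Their best default scores at least $\ell/2+s$ on $D$ and agrees with both on the other common items. Therefore
$$A^*\ge\frac{A_j+A_{j'}}2+s\qquad(j\ne j'). \tag{9}$$
When the common labels equal $h_0$, the placement of the codes gives
$$A_j=n/2\quad\text{for all }j,\qquad A^*=n/2+s. \tag{10}$$

Subtract the number of negative private labels from all scores. A default's reduced score is its score on the common items. Challenger $j$ has reduced score $A_j$ plus the sum of the labels in its block.

**Small certificates.** Fix any labeling. Include all common items and the whole block of one challenger with the largest $A_j$. By (9), every other challenger has $A_j\le A^*-s$.

If the block of such a challenger contains a negative label, include one. Under every completion, its reduced score is then at most $A_j+s-1<A^*$, so it cannot win.

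Any remaining challengers have entirely positive blocks. Include the whole block of the one with the largest $A_j$, taking the smallest index at ties. It defeats the other remaining challengers under every completion.

Every candidate that has not been excluded now has a known reduced score, so the winner is determined. The certificate has size at most $n+2(s+1)+(n-1)\le3n\le\Gamma$.

**Large online cost.** This step is the standard argument for an OR of ANDs. Set the common labels to $h_0$. In each block, place exactly one negative label at an independent uniform position. Call this labeling $y$, and let $y^j$ result from making block $j$ entirely positive.

By (10), challenger $j$ trails the best default under $y$ and is the unique best candidate under $y^j$. A policy with error at most $1/3$ thus returns $j$ with probability at most $1/3$ on $y$ and at least $2/3$ on $y^j$. With a common seed, the two runs coincide until the negative item of block $j$ is read. The run on $y$ must therefore read it with probability at least $1/3$.

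Let $q=\lfloor(s+1)/6\rfloor$. Given the seed and the other blocks, the run on $y^j$ does not depend on the position of this item. The item is consequently among the first $q$ items queried in block $j$ with probability at most $q/(s+1)\le1/6$. So with probability at least $1/6$, the run on $y$ makes at least $q+1>(s+1)/6$ queries in that block.

Summing over blocks, the expected cost on $y$ is at least
$$\frac{(n-1)(s+1)}{36}=\Omega\big(\Gamma^{3/2}\sqrt{\log M}\big).$$
Some fixed labeling has at least this expected cost. Deterministic certifying policies are a special case, which gives the bound on $B(P)$. ∎
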